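# Which Averaged Outputs Identify Label Shift? A Rigidity Theorem for Softmax Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Many label shift estimators average a fixed function of the classifier's output over the test set and decode the class prior from that average. Label shift correction (LSC), for example, averages clipped logits. We ask which functions determine the prior on *every* calibrated, identifiable $K$-class problem. The softmax is known to do so, and we prove a converse. For $K\ge4$, a continuous function with at most $2K-5$ outputs has this property only if an affine image of it is a reweighted softmax. We construct a smooth exception with $2K-3$ outputs, which locates the threshold up to one value. For $K\ge3$, no piecewise affine function of the logits has the property, whatever its dimension. Finally, for $K\ge6$, we construct arbitrarily accurate calibrated classifiers on which a long-tailed prior and its reversal give the same expected clipped logits at every clipping level. Any correction computed from these expectations keeps a positive excess error.

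## 1 Introduction

In test-agnostic long-tail learning, a model must be adapted to a class prior that is visible only through unlabeled data. LSC (Anonymous) does this by generalized black box shift estimation. It pools the model's outputs over the test set into one vector, and a small network maps that vector to a prior. Its Bayes-error bound (Theorem 3.2 there) concerns pooled pseudo-labels and assumes an invertible confusion matrix. Its algorithm pools clipped logits, which it prefers to probabilities on empirical grounds.

No decoder can recover a prior that pooling has erased. To drop the invertibility assumption, one would need a pooling function that determines the prior whenever the model's full output distribution does. We call such a function *universal*. For calibrated models the softmax is universal (Garg et al., 2020). Since pooling functions can be designed or learned freely, one might expect many other choices. We show that in low dimension there are essentially none.

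We obtain four results. **1)** Universality is equivalent to a separation property of convex hulls. **2)** For $K\ge4$, every continuous universal function with at most $2K-5$ outputs contains a reweighted softmax, and this fails at $2K-3$ outputs. **3)** For $K\ge3$, no piecewise affine function of the logits is universal. This covers logit clipping, pseudo-label counts and ReLU features. **4)** For $K\ge6$, clipped logits fail even on arbitrarily accurate models, between the forward and backward priors of long-tail benchmarks.

## 2 Related Work

**Label shift estimation.** BBSE (Lipton et al., 2018) averages one-hot predictions and assumes an invertible confusion matrix. The ratio estimator (Vaz et al., 2019) and distribution feature matching (Dussap et al., 2023) allow general features and assume that their class means are non-degenerate. The closest result to ours is Proposition 1 of Garg et al. (2020): for a calibrated predictor, the soft confusion matrix is invertible exactly when the class-conditional output laws are linearly independent. That result shows that one pooling function is universal. We know of no earlier restriction on what the others can be. Jhawar & Wang (2026) study a different ambiguity, in which different kinds of shift leave the same unlabeled evidence.

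**Maps that preserve hyperplanes.** Our proof ends with the local fundamental theorem of projective geometry (Prenowitz, 1935; Shiffman, 1995). That rigidity can persist until the dimension roughly doubles is known for proper holomorphic maps between balls (Faran, 1986). Counting dimensions under restriction to subspaces follows an idea familiar from Green (1989). Those two works concern analytic or polynomial maps. Our maps are only continuous, and convex separation takes the place of analyticity.

## 3 Rigidity of Universal Pooling

We first fix the setting and give a geometric criterion. We then state the rigidity theorem and the example that limits it.

### 3.1 Preliminaries

**Problem setting.** Let $\Delta^\circ$ be the open probability simplex in $\mathbb R^K$, and fix a source prior $u\in\Delta^\circ$. For a class-balanced model, $u$ is uniform. A calibrated classifier outputs $\eta\in\Delta^\circ$. Its source law $\mu$ has mean $u$, and its law on class $k$ is
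$$P_k(d\eta)=(\eta_k/u_k)\,\mu(d\eta).$$
Conversely, every $\mu$ with mean $u$ defines a problem with input $X=\eta$ in which $\eta$ is the exact posterior. We call $\mu$ a *model*. It is *finite* if it has finite support, and *identifiable* if $P_1,\dots,P_K$ are linearly independent.

Under the test prior $\pi$, the output has law $\mu_\pi=\sum_k\pi_kP_k$. A *pooling function* is any map $\varphi:\Delta^\circ\to\mathbb R^D$. As the test set grows, the average of $\varphi$ tends to $m_\varphi(\pi)=\int\varphi\,d\mu_\pi$.

**Definition.** $\varphi$ is *universal* if $m_\varphi$ is injective on every finite identifiable model.

Admitting only finite, calibrated models makes our negative results stronger.

Let $T=\{x\in\mathbb R^K:\sum_kx_k=0\}$. For $\delta=\pi-\pi'\in T$,
$$m_\varphi(\pi)-m_\varphi(\pi')=\int \ell_\delta\,\varphi\,d\mu,\qquad \ell_\delta(\eta)=\sum_k\frac{\delta_k\eta_k}{u_k}. \tag{1}$$
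Since $\ell_\delta(u)=0$, we may regard $\ell_\delta$ as a linear functional of $x=\eta-u\in T$. The map $\delta\mapsto\ell_\delta$ is an isomorphism from $T$ onto its dual $T^*$. A finite model is therefore identifiable exactly when the vectors $\eta-u$ in its support span $T$.

**Lemma 3.1** (Separation criterion). *Fix $\delta\in T\setminus\{0\}$. Some finite identifiable model has $\int\ell_\delta\varphi\,d\mu=0$ if and only if the convex hulls of $\varphi(\{\ell_\delta>0\})$ and $\varphi(\{\ell_\delta<0\})$ intersect. Hence $\varphi$ is universal if and only if these hulls are disjoint for every $\delta\neq0$.*

The proof is in Appendix A.

### 3.2 Low-dimensional universal functions contain the softmax

A *reweighted softmax* is a map $\eta\mapsto s(\eta)(\eta-u)$, where the scalar weight $s\ge0$ is positive at some $\eta\ne u$. The softmax itself is an affine image of the case $s=1$. A logit-adjusted softmax $(w_k\eta_k/\langle w,\eta\rangle)_k$ has the case $s=1/\langle w,\eta\rangle$ as an affine image.

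**Theorem 3.2** (Rigidity). *Let $K\ge4$, and let $\varphi:\Delta^\circ\to\mathbb R^D$ be universal and continuous on a nonempty open set $O\subseteq\Delta^\circ$. Suppose that $D\le2K-6$, or that $u\in O$ and $D\le2K-5$. Then there are a matrix $A$, a vector $b$ and a weight $s\ge0$, positive on a dense open subset of $O$, such that*
$$A\varphi(\eta)+b=s(\eta)(\eta-u)\qquad\text{for all }\eta\in O. \tag{2}$$
*Conversely, if (2) holds on $\Delta^\circ$ with $s>0$ away from $u$, then $\varphi$ is universal, for any $K$ and $D$.*

**Remark.** A continuous $\varphi$ is covered by taking $O=\Delta^\circ$. For $K\ge6$, the theorem applies to every function with $K$ outputs that is continuous away from ties, which is the format used by LSC. Within this budget, a learned pooling function can be universal only by reproducing the probabilities up to a scalar weight. The converse is the argument of Garg et al. (2020) with a weight inserted; the new part is necessity. The proof is in Appendix B.

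### 3.3 The threshold is optimal up to one output

**Theorem 3.3** (A universal function without the softmax). *For every $K\ge3$ and every $u$, there is a smooth universal $\varphi:\Delta^\circ\to\mathbb R^{2K-3}$ of which no affine image is a reweighted softmax.*

**Remark.** For continuous functions, the largest dimension at which rigidity holds is thus $2K-5$ or $2K-4$. We do not decide between the two. The example hides an error in one of $K-1$ small regions. No hyperplane through $u$ meets all of them, so each direction of shift can be decoded with the error moved out of its way. The proof is in Appendix C.

## 4 Consequences for Logit Pooling

Write $z_k=\log\eta_k-\frac1K\sum_j\log\eta_j$ for the centered logits. The models constructed below output these logits.

### 4.1 Can more logit features help?

Call $\varphi$ *piecewise affine in the logits* if it is affine in $z$ on each cell of the complement of finitely many hyperplanes. The class includes raw logits, clipped logits, one-hot predictions under a logit adjustment, ReLU networks applied to $z$, and finite concatenations of these.

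**Theorem 4.1** (Piecewise affine pooling is never universal). *Let $\varphi$ be piecewise affine in the logits, with any finite number of outputs. If $\pi$ and $\pi'$ differ in at least three coordinates, then $m_\varphi(\pi)=m_\varphi(\pi')$ on some finite identifiable model.*

**Remark.** For $K\ge3$, calibration and identifiability therefore never imply the invertibility assumption for these statistics. On the resulting model, the set of priors consistent with the pooled vector contains a segment. Decoder capacity and additional simulated priors cannot remove this ambiguity. The proof is in Appendix D.

### 4.2 Can an accurate classifier help?

For pseudo-labels it can. Let $\mathrm{BSE}$ denote the largest per-class error of $\arg\max_k\eta_k$. If $\mathrm{BSE}<1/2$, the confusion matrix is diagonally dominant and hence invertible.

Clipped logits have no such guarantee. Let $\varphi^{(m)}$ keep the $m$ largest logits and set the others to zero, with ties broken by class index. Let $\varphi^{\rm clip}=(\varphi^{(1)},\dots,\varphi^{(K)})$ collect all clipping levels.

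**Theorem 4.2** (All clipping levels fail together). *Let $K\ge6$ and let $u$ be uniform. Let $\pi_1>\dots>\pi_K$ be a prior and let $\pi'$ be its reversal.*

*(a) For every finite model $\mu_0$ and every $\varepsilon\in(0,1)$, there is a finite model $\mu_1$ such that $m_{\varphi^{\rm clip}}(\pi)=m_{\varphi^{\rm clip}}(\pi')$ on $(1-\varepsilon)\mu_0+\varepsilon\mu_1$.*

*(b) For every $\beta\in(0,1/2)$, this equality holds on a finite identifiable model with $\mathrm{BSE}\le\beta$ on which every classifier has excess error at least $\beta\|\pi-\pi'\|_1/10$ under $\pi$ or under $\pi'$.*

**Remark.** A correction computed from $m_{\varphi^{\rm clip}}$ returns the same classifier under both priors, so it incurs this excess error. The loss has the form of the second term in LSC's error-gap bound (Theorem 3.1 there), and it persists with unlimited test data. On the same model, the averaged softmax determines the prior. The proof is in Appendix E.

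**What do these results leave out?** They are worst-case statements about a pooling function fixed before the model. Theorem 4.2 concerns decoders that see only the clipped averages, so it does not model side information used to choose the clipping level. It also places no bound on the logits of $\mu_1$. None of our results contradicts LSC's experiments, where the weakness of pooled probabilities is attributed to overfitting.

## 5 Conclusion

For $K\ge4$ and at most $2K-5$ continuous outputs, identifying the test prior on all calibrated, identifiable problems requires a reweighted softmax. With $2K-3$ outputs it does not. A guarantee for logit pooling must therefore restrict the model, and for clipped logits high accuracy is not a sufficient restriction. For calibrated models there is a simple remedy: append the averaged probabilities to the decoder's input.

## References

Anonymous. Learning label shift correction for test-agnostic long-tailed recognition. Manuscript under review.

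B. Dussap, G. Blanchard, and B.-E. Chérief-Abdellatif. Label shift quantification with robustness guarantees via distribution feature matching. *ECML PKDD*, 2023.

J. J. Faran. The linearity of proper holomorphic maps between balls in the low codimension case. *J. Differential Geom.*, 24, 1986.

S. Garg, Y. Wu, S. Balakrishnan, and Z. Lipton. A unified view of label shift estimation. *NeurIPS*, 2020.

M. Green. Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann. In *Algebraic Curves and Projective Geometry*, 1989.

K. Jhawar and L. Wang. When is test-time adaptation identifiable from unlabeled evidence? arXiv:2609.11235, 2026.

Z. Lipton, Y.-X. Wang, and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

W. Prenowitz. The characterization of plane collineations in terms of homologous families of lines. *Trans. Amer. Math. Soc.*, 38, 1935.

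R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

B. Shiffman. Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball. *Enseign. Math.*, 41, 1995.

A. F. Vaz, R. Izbicki, and R. B. Stern. Quantification under prior probability shift: the ratio estimator and its extensions. *JMLR*, 20, 2019.

## A Proof of Lemma 3.1

Write $\ell=\ell_\delta$. In an identifiable model, $\int\ell\,d\mu=0$ and $\ell$ does not vanish on the whole support. So $\ell_+\mu$ and $\ell_-\mu$ have the same positive mass. If $\int\ell\varphi\,d\mu=0$, then $\varphi$ has the same mean under their normalizations, and the two hulls intersect.

Conversely, suppose that $\sum_ia_i\varphi(\eta^i)=\sum_jb_j\varphi(\zeta^j)$ are convex combinations with $\ell(\eta^i)>0>\ell(\zeta^j)$. Let $\nu$ put mass $a_i/\ell(\eta^i)$ at $\eta^i$ and mass $b_j/|\ell(\zeta^j)|$ at $\zeta^j$. Then $\int\ell\,d\nu=0$ and $\int\ell\varphi\,d\nu=0$.

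The vector $y=\int(\eta-u)\,d\nu$ lies in $\ker\ell$. Add mass $t$ at $u-y/t$, where $t$ is large enough that this point is in $\Delta^\circ$. Add unit masses at $u\pm e$, where $e$ ranges over a basis of $\ker\ell\subset T$ made of short vectors. All added points have $\ell=0$, so the two integrals stay zero. After normalization we have an identifiable model with mean $u$.

The last assertion follows from (1), because every $\delta\in T$ is a multiple of a difference of priors. ∎

## B Proof of Theorem 3.2

For the converse, $s\ell_\delta$ is an affine function of $\varphi$. On an identifiable model, $\int\ell_\delta\cdot s\ell_\delta\,d\mu>0$ and $\int\ell_\delta\,d\mu=0$. Hence $\int\ell_\delta\varphi\,d\mu\neq0$.

For necessity we use two published results.

**Proper separation** (Rockafellar, 1970, Theorem 11.3). If two nonempty convex sets in $\mathbb R^D$ are disjoint, some affine function is nonnegative on the first, nonpositive on the second, and not identically zero on their union.

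**Local fundamental theorem** (Shiffman, 1995, Theorem 3, real planar case). Let $U\subseteq\mathbb{RP}^2$ be open and connected, and let $\mathcal N$ be an open family of lines that meet $U$ and cover it. Suppose that $\psi:U\to\mathbb{RP}^2$ is continuous and injective, and that it maps $L\cap U$ into a line for every $L\in\mathcal N$. Then $\psi$ is the restriction of a projective transformation.

**Notation.** Use the coordinate $x=\eta-u$, so that $O$ is open in $T$, and put $d=\dim T=K-1\ge3$. Let $\tilde\varphi=(1,\varphi)$. Let $V$ be the space of functions on $O$ spanned by the coordinates of $\tilde\varphi$, and put $N=\dim V\le D+1$. For a linear subspace $F\subseteq T$, define
$$\Phi(F)=\operatorname{span}\tilde\varphi(F\cap O),\qquad r(F)=\dim\Phi(F),\qquad V_F=\{f\in V:f=0\text{ on }F\cap O\}.$$
Then $r(T)=N$ and $\dim V_F=N-r(F)$. Also, $r(F)\ge1$ exactly when $F$ meets $O$.

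**Lemma B.1.**

*(a) The function $r$ is lower semicontinuous on each Grassmannian. If $F_n\to F$ and $r(F_n)=r(F)$, then $\Phi(F_n)\to\Phi(F)$.*

*(b) Let $G\subseteq T$ be a subspace, and let $v\in T^*$ be nonzero on $G$. Put $F=G\cap\ker v$, and let $O'\subseteq O$ be an open set that meets $F$. Then some $f\in V$ is not identically zero on $G\cap O'$, satisfies $fv\ge0$ there, and vanishes on $F\cap O'$.*

*(c) Let $F$ be a hyperplane of $G$ that meets $O$, and let $Y$ be dense in $F\cap O$. Then there are points $q_n\in G\cap O$ that converge to a point of $Y$ and satisfy $\tilde\varphi(q_n)\notin\Phi(F)$. In particular, $r(G)>r(F)$.*

*Proof.* (a) Choose points of $F\cap O$ whose images form a basis of $\Phi(F)$. Their orthogonal projections onto $F_n$ eventually lie in $O$, and their images converge to that basis.

(b) The parts of $G\cap O'$ where $v>0$ and where $v<0$ are nonempty. By Lemma 3.1, their images under $\varphi$ have disjoint convex hulls. Proper separation gives $f$. Every point of $F\cap O'$ is a limit of points from both parts, so $f$ vanishes there.

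(c) By continuity and density, there are finitely many $p_i\in Y$ whose images span $\Phi(F)$. Apply (b) with $O'$ the set of points of $O$ within distance $1/n$ of some $p_i$. The resulting $f$ is a linear functional of $\tilde\varphi$. It vanishes at every $p_i$, so it annihilates $\Phi(F)$. It is nonzero at some $q_n\in G\cap O'$. Pass to a subsequence. ∎

**Lemma B.2.** *Some subspace $F^*$ of dimension $d-2$ meets $O$ and has $r(F^*)=N-2$.*

*Proof.* Let $r_j$ be the maximum of $r$ over $j$-dimensional subspaces. We have $r_1\ge1$, and Lemma B.1(c) gives $r_{j+1}\ge r_j+1$ for $j\geq1$. If $0\in O$, the same lemma with $F=\{0\}$ gives $r_1\ge2$. In either case of the theorem, therefore,
$$N\le r_1+2d-4.$$
If $r_{j+1}\ge r_j+2$ held for all $1\le j\le d-2$, we would get $N=r_d\ge r_1+2d-3$. So $r_{j+1}=r_j+1$ for some such $j$.

Fix a $j$-dimensional $F$ with $r(F)=r_j$. Every $(j+1)$-dimensional $G\supset F$ has $r(G)=r_j+1$. We claim that any three such subspaces with $G_1\ne G_2$ and $G_3\subset G_1+G_2$ satisfy
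$$\Phi(G_3)\subseteq\Phi(G_1)+\Phi(G_2). \tag{3}$$

To prove this, pick $x\in G_1\setminus F$, and pick $y\in G_2\cap O$ with $\tilde\varphi(y)\notin\Phi(F)$. By Lemma B.1(c), there are $q_n\in G_3\cap O$ with $\tilde\varphi(q_n)\notin\Phi(F)$ that converge to a nonzero $p\in F\cap O$. Write
$$q_n=p_n+\alpha_nx+\gamma_ny,\qquad p_n\in F,$$
so that $p_n\to p$ and $\alpha_n,\gamma_n\to0$. Choose $F_0$ with $F=F_0\oplus\mathbb Rp$, and set
$$F_n=F_0+\mathbb R(p_n+\alpha_nx)\subset G_1.$$
Then $F_n\to F$. For large $n$, Lemma B.1(a) and maximality give $r(F_n)=r_j$ and $\tilde\varphi(y)\notin\Phi(F_n)$. Since $r(F_n+\mathbb Ry)\le r_j+1$, it follows that
$$\Phi(F_n+\mathbb Ry)=\Phi(F_n)+\mathbb R\tilde\varphi(y)\subseteq\Phi(G_1)+\Phi(G_2).$$
The left side contains $\tilde\varphi(q_n)$, and $\Phi(G_3)=\Phi(F)+\mathbb R\tilde\varphi(q_n)$. This proves (3).

Now choose $(j+1)$-dimensional subspaces $G_1,\dots,G_{d-j}\supset F$ that span $T$, and put $E=\sum_i\Phi(G_i)$. By (3), the set $\{x:\Phi(F+\mathbb Rx)\subseteq E\}$ is a linear subspace. It contains every $G_i$, so it equals $T$. Hence $N\le\dim E\le r_j+d-j$.

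Take any $F^*\supseteq F$ of dimension $d-2$. Strict growth from $F$ to $F^*$ gives $r(F^*)\ge r_j+d-2-j\ge N-2$. Strict growth from $F^*$ to $T$ gives $r(F^*)\le N-2$. ∎

**The separator map.** Let $\mathcal R$ be the set of $[v]\in\mathbb P(T^*)$ such that $\ker v$ meets $O$ and $r(\ker v)=N-1$. This is the largest possible value for a hyperplane that meets $O$, so $\mathcal R$ is open. For $[v]\in\mathcal R$, the space $V_{\ker v}$ is one-dimensional. By Lemma B.1(b), it is spanned by a function $f_v$ with $f_vv\ge0$ on $O$. Define
$$\psi:\mathcal R\to\mathbb P(V),\qquad\psi([v])=[f_v].$$
This map is continuous by Lemma B.1(a).

**Lemma B.3.** *The map $\psi$ is injective.*

*Proof.* Suppose that $[v]\ne[v']$ have the same image. After changing the sign of $v'$ if necessary, both $f_vv\ge0$ and $f_vv'\ge0$. So $f_v$ vanishes on the open set $\Omega=\{x\in O:v(x)v'(x)<0\}$.

For small $t>0$, the functional $v''=v+tv'$ has $[v'']\in\mathcal R$. On $H=\ker v''$ we have $vv'=-t(v')^2$, so $Y=H\cap\Omega$ is dense in $H\cap O$. Thus $f_v$ vanishes on $H\cap O$ and spans $V_H$. Consequently, a point $q\in O$ has $\tilde\varphi(q)\notin\Phi(H)$ exactly when $f_v(q)\ne0$.

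Lemma B.1(c) now gives points $q_n$ with $f_v(q_n)\ne0$ that converge to a point of $\Omega$. This is a contradiction. ∎

**Linearizing the separator map.** For a projective line $L\subset\mathbb P(T^*)$, let $L^\perp$ be the common kernel of its points. Call $L$ *good* if $L^\perp$ meets $O$ and $r(L^\perp)=N-2$. Good lines exist by Lemma B.2, and they form an open family by Lemma B.1. By strict growth, a good line lies in $\mathcal R$. The map $\psi$ sends it into the projective line $\mathbb P(V_{L^\perp})$.

Fix a good line $L$ and a point $[v_0]\in L$. Let $\Pi$ be any projective plane containing $L$, and let $\hat\Pi\subseteq T^*$ be the corresponding three-dimensional subspace. Let $\mathcal N$ be the family of good lines in $\Pi$, and let $U$ be their union. The set $U$ is open. It is connected because any two lines in $\Pi$ meet.

Choose three lines of $\mathcal N$ that form a triangle, and let $W\subseteq V$ be spanned by the separators at its vertices. By injectivity, $\psi$ maps each of the three lines into $\mathbb P(W)$. Every other line of $\mathcal N$ meets their union in at least two points, so it is also mapped into $\mathbb P(W)$. Moreover $\dim W=3$, because an open planar set has no continuous injection into $\mathbb{RP}^1$.

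The local fundamental theorem now gives a linear isomorphism $J:\hat\Pi\to W$ with $[Jv]=\psi([v])$ on $U$. Scale it so that $Jv_0=f_{v_0}$.

Take $x\in O$ with $v_0(x)\ne0$. The line $\{[v]\in\Pi:v(x)=0\}$ meets $L$, so it meets $U$ in a nonempty relatively open set. On that set $(Jv)(x)=0$. The linear functional $v\mapsto(Jv)(x)$ therefore vanishes on the whole line, and is a multiple of $v\mapsto v(x)$. Evaluating at $v_0$ determines the multiple:
$$(Jv)(x)=s(x)\,v(x)\quad(v\in\hat\Pi),\qquad s(x)=\frac{f_{v_0}(x)}{v_0(x)}\ge0.$$

The weight $s$ does not depend on $\Pi$, and the spaces $\hat\Pi$ cover $T^*$. Hence there is a map $g:O\to T$ with coordinates in $V$ such that $g(x)=s(x)x$ outside $\ker v_0$. By continuity, $g(x)$ is a nonnegative multiple of $x$ at every nonzero $x\in O$, and $s$ extends continuously to these points. If $0\in O$, approaching $0$ along opposite rays gives $g(0)=0$. This proves (2).

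**Positivity.** Since $f_{v_0}\neq0$, the weight $s$ is positive on some open set. So the functions $sv$, for $v\in T^*$, form a $d$-dimensional subspace of $V$.

Suppose that $s$ vanished on a nonempty open $B\subseteq O$. This subspace would then lie in the kernel of restriction to $B$. Apply Lemma B.1(c), with $B$ in place of $O$, along a complete flag whose first line meets $B$. It shows that the restriction of $V$ to $B$ has dimension at least $d$. Thus $N\ge2d$, which contradicts $N\le D+1\le2d-2$. Hence $s>0$ on a dense open subset of $O$. ∎

## C Proof of Theorem 3.3

Identify $T$ with $\mathbb R^d$, where $d=K-1\ge2$. Choose $\rho>0$ so that $\{\|x\|_1<2\rho\}\subset\Delta^\circ-u$. The balls
$$B_i=\{x:\|x-\rho e_i\|_1<\rho/2\},\qquad i=1,\dots,d,$$
are disjoint and avoid a neighborhood of $0$. Take smooth functions $0\le\chi_i\le\rho/4$ that are positive exactly on $B_i$. Define
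$$\varphi(x)=\big(x_1+\chi_1,\ x_2,\dots,x_d,\ \chi_2-\chi_1,\dots,\chi_d-\chi_1\big).$$
This function has $2d-1=2K-3$ outputs.

**Universality.** Given $v\ne0$, choose $i$ with $|v_i|=\|v\|_\infty$. The function
$$f(x)=\langle v,x\rangle+v_1\chi_i(x)$$
is a linear combination of the outputs. Outside $B_i$ it equals $\langle v,x\rangle$. Inside $B_i$ we have $|\langle v,x\rangle|>\rho|v_i|/2>|v_1\chi_i(x)|$. So $f$ has the sign of $\langle v,x\rangle$ everywhere, and Lemma 3.1 applies.

**No reweighted softmax.** Every affine image of $\varphi$ in $\mathbb R^d$ has the form
$$g(x)=b+Ax+\sum_ic_i\chi_i(x),\qquad\sum_ic_i=Ae_1.$$
Suppose that $g(x)$ is a multiple of $x$ for every $x\ne0$. Near $0$ all $\chi_i$ vanish, which forces $b=0$ and $A=\lambda I$. On $B_i$, the vector $c_i$ must then be a multiple of every $x\in B_i$, so $c_i=0$. The constraint gives $\lambda=0$, and therefore $g=0$. ∎

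## D Proof of Theorem 4.1

Let $\delta=\pi-\pi'$ and $c_k=\delta_k/u_k$. In centered logit space, $\{\ell_\delta=0\}$ is the nonempty smooth hypersurface
$$\mathcal S=\Big\{z\in T:\sum_kc_ke^{z_k}=0\Big\},$$
with normal vector $(c_ke^{z_k})_k\in T$.

No nonempty open part of $\mathcal S$ lies in a hyperplane. Otherwise the normal would have constant direction there, so $z_i-z_j$ would be constant for all $i,j$ in the support of $\delta$. That support has at least three elements, which would confine a hypersurface to codimension two.

The finitely many hyperplanes in the definition of $\varphi$ therefore do not cover $\mathcal S$. Choose an open ball $B$, centered on $\mathcal S$, on which $\varphi$ is affine in $z$.

Suppose that the hulls of $\varphi(B\cap\{\ell_\delta>0\})$ and $\varphi(B\cap\{\ell_\delta<0\})$ were disjoint. Proper separation would give a nonzero affine function of $z$ that vanishes on $\mathcal S\cap B$, which is impossible. So the hulls intersect, and Lemma 3.1 supplies the model. ∎

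## E Proof of Theorem 4.2

Write $\varphi=\varphi^{\rm clip}$, $\delta=\pi-\pi'$ and $\ell=\ell_\delta=K\langle\delta,\eta\rangle$. The entries of $\delta$ are strictly decreasing and satisfy $\delta_{K+1-k}=-\delta_k$. At least three are positive, at least three are negative, and at most one is zero. Let $\Delta'\subset\Delta^\circ$ be the set of points with distinct coordinates.

**Lemma E.1.** *If $f$ is a linear combination of the coordinates of $\varphi$ and $\ell f$ is bounded below on $\Delta'$, then $f=0$ on $\Delta'$.*

*Proof.* There are constants $c(k,t)$ such that, on the chamber $z_{\sigma_1}>\dots>z_{\sigma_K}$ of an ordering $\sigma$,
$$f=\sum_{t=1}^Ka_tz_{\sigma_t},\qquad a_t=c(\sigma_t,t).$$
Let $\bar a$ be the mean of the $a_t$, and put $S_\sigma(j)=\sum_{t\le j}(a_t-\bar a)$.

Fix $j<K$ and a point of the chamber. Raise its top $j$ logits by $\tau$ and recenter. Then $f$ changes by $\tau S_\sigma(j)$. As $\tau\to\infty$, $\ell/K$ tends to a weighted average of $\delta_{\sigma_1},\dots,\delta_{\sigma_j}$. By the choice of starting point, the weights can approximate the uniform distribution on the first $i$ classes, for any $i\le j$. Since $\ell f$ is bounded below, we obtain the following rule.

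> If some prefix sum $\delta_{\sigma_1}+\dots+\delta_{\sigma_i}$ with $i\le j$ is positive, then $S_\sigma(j)\ge0$. If some such sum is negative, then $S_\sigma(j)\le0$.

Take $(\sigma_1,\sigma_2)=(2,K)$. The first two prefix sums have opposite signs, so $S_\sigma(j)=0$ for all $j\ge2$. Hence $a_t=(a_1+a_2)/2$ for all $t\ge3$. As the rest of $\sigma$ is arbitrary, $c(k,t)$ is constant over $k\notin\{2,K\}$ and $t\ge3$.

The choice $(\sigma_1,\sigma_2)=(K-1,1)$ gives the same conclusion over $k\notin\{K-1,1\}$. Class $3$ is covered by both choices, so the two constants agree. Subtracting this constant from every $c(k,t)$ leaves $f$ unchanged, because $\sum_kz_k=0$. We may therefore assume that $c(k,t)=0$ for all $k$ and all $t\ge3$.

Now let $\sigma_1\neq\sigma_2$ be arbitrary. Place last another class whose entry of $\delta$ has the sign of the first nonzero entry among $\delta_{\sigma_1},\delta_{\sigma_2}$. The prefix sum of length $K-1$ equals $-\delta_{\sigma_K}$, so both signs occur among the prefix sums. Thus
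$$0=S_\sigma(K-1)=\frac{c(\sigma_1,1)+c(\sigma_2,2)}{K}.$$
It follows that $c(\cdot,1)\equiv\alpha$ and $c(\cdot,2)\equiv-\alpha$ for some $\alpha$. Then $S_\sigma(1)=\alpha$ for every $\sigma$. Taking $\sigma_1=1$ gives $\alpha\ge0$, and taking $\sigma_1=K$ gives $\alpha\le0$. ∎

**Proof of (a).** Let $E=\operatorname{span}\varphi(\Delta')$. It also contains the values of $\varphi$ at ties, since these are limits of values on $\Delta'$. Let $\Delta$ be the closed simplex, and consider
$$\mathcal C=\operatorname{conv}\{(\ell(\eta)\varphi(\eta),\ \eta):\eta\in\Delta'\}\subseteq E\times\Delta.$$
By Lemma E.1, a linear functional on $E\times\mathbb R^K$ that is bounded below on $\mathcal C$ vanishes on $E\times\{0\}$. So every closed halfspace containing $\mathcal C$ contains $E\times\Delta$, and the closure of $\mathcal C$ is $E\times\Delta$.

A convex set has the same relative interior as its closure. Hence $(y,u)\in\mathcal C$ for every $y\in E$. Choose
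$$y=-\frac{1-\varepsilon}{\varepsilon}\int\ell\varphi\,d\mu_0.$$
A convex combination representing $(y,u)$ is a finite model $\mu_1$. By (1), the mixture $(1-\varepsilon)\mu_0+\varepsilon\mu_1$ has the required property.

**Proof of (b).** Under $\pi$, a classifier $h$ has accuracy $K\int\pi_{h(\eta)}\eta_{h(\eta)}\,d\mu$. So its excess errors under $\pi$ and $\pi'$ sum to at least $\int\Psi\,d\mu$, where
$$\Psi(\eta)=K\Big[\max_k\pi_k\eta_k+\max_k\pi'_k\eta_k-\max_k(\pi_k+\pi'_k)\eta_k\Big].$$
The function $\Psi$ is continuous and nonnegative on $\Delta$. It vanishes at the vertices, and it equals $K|\delta_k|/2$ at the midpoint $(e_k+e_{K+1-k})/2$.

For each $k$, put mass $(1-\beta/2)/K$ at $e_k$ and mass $\beta/(2K)$ at this midpoint. The resulting measure has mean $u$, and the integral of $\Psi$ against it is $\beta\|\delta\|_1/4$. Let $\mu_0$ be its image under $\eta\mapsto(1-\varepsilon)\eta+\varepsilon u$, and let $\mu$ be the mixture given by (a).

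Under $\mu$, class $k$ puts probability at least $(1-\varepsilon)^2(1-\beta/2)$ on the image of $e_k$, where it is classified correctly. For small $\varepsilon$ we therefore have $\mathrm{BSE}\le\beta<1/2$, so $\mu$ is identifiable. For small $\varepsilon$ we also have
$$\int\Psi\,d\mu\ \ge\ (1-\varepsilon)\int\Psi\,d\mu_0\ \ge\ \beta\|\delta\|_1/5.$$
One of the two excess errors is at least half of this. ∎
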